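# Tameness in Place of Smoothness: Stability of Gradient Methods That Do Not Enforce Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network objectives violate the smoothness conditions used to analyze gradient methods that do not enforce descent. We show that, for the purpose of stability, definability in an o-minimal structure can replace smoothness. Our main result bounds the growth of the iterates, for arbitrary step sizes, momentum and sampling order, by a sum to which short steps contribute nothing. Consequently, on standard networks with weight decay, stochastic gradient descent with a small constant step size stays bounded for every sampling order. On semialgebraic objectives, and on unregularized linear and ReLU classifiers, no gradient method with sufficiently short steps can drive the objective to infinity.

## 1 Introduction

A method that never checks its objective values is usually analyzed through a smoothness condition. Patel and Varner [1] ordered the recent conditions of this kind. They showed that a deep linear network with binary cross-entropy loss satisfies only the weakest, local Lipschitz continuity of the gradient. Under that condition, many methods can be made to send the objective to infinity [2, 3]. Analyses of stochastic gradient descent (SGD) that do apply to networks commonly assume that the iterates are bounded [4, 5].

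This leaves two questions. Can such divergence occur on the objectives that are actually trained? Can boundedness be proved rather than assumed? We study both for the following class of methods.

**Definition 1 (Run).** Let $f_1,\dots,f_N:\mathbb R^p\to\mathbb R$, and let $D_i(x)\subset\mathbb R^p$ be the set of gradients that may be returned for $f_i$ at $x$. Fix $\beta\in[0,1)$. A *run* is a finite or infinite sequence $x_{-1},x_0,x_1,\dots$ whose steps $v_k=x_{k+1}-x_k$ satisfy
$$v_k=\beta v_{k-1}-\lambda_kg_k,\qquad \lambda_k\ge0,\quad g_k\in D_{i_k}(x_k),\quad k\ge0 .$$

The $f_i$ may be the minibatch objectives. The step sizes $\lambda_k$ and indices $i_k$ are arbitrary, so clipping, normalization and adversarial sampling are included.

With $E_k=|x_k|^2-\beta|x_{k-1}|^2$, every run satisfies
$$E_{k+1}-E_k=-2\lambda_k\langle x_k,g_k\rangle+|v_k|^2+\beta|v_{k-1}|^2 .\tag{1}$$
The classical route to stability assumes *dissipativity*, which makes $\langle x_k,g_k\rangle$ positive far from the origin. This fails even for coercive polynomials (§4). Table 1 lists this route and the main alternatives. Other recent work uses polynomial bounds on curvature to tune the step size or change the metric [9, 10].

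**Table 1.** Earlier ways of obtaining bounded iterates.

| Work | Requirement |
|---|---|
| Wang and Johansson [6] | Smoothness and dissipativity |
| Davis et al. [4, §6.1] | Proximal steps with a regularizer that dominates the growth of the gradients |
| Josz and Lai [7] | Coercive tame objective, with small steps that track its subgradient flow |
| Xiao, Hu and Toh [8] | Coercivity, small steps and controlled noise |

We prove that, where tame objectives are large, the sum of (1) obeys the bound that dissipativity would give, up to a small relative error. Moreover, *all short steps can be deleted from that bound*, however many there are. The result is therefore uniform in time, even at a constant step size. To our knowledge, boundedness of SGD for every sampling order was not previously known for general networks with weight decay.

We define the conditions (§2), prove the inequality (§3), derive stability and show that the hypotheses are needed (§4), and verify the conditions for networks (§5).

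Several ingredients are borrowed. Lai and Song [11] and Chzhen and Schechtman [12] follow subgradient iterates through strata, for a single function on a bounded set. Lemma 5 is a standard type of estimate from Lipschitz stratification [16], and decomposition into nearly flat pieces goes back to Kurdyka [17]. We combine the pieces by the state elimination argument for finite automata [18].

## 2 Tameness Conditions

Fix an o-minimal structure on the real field. We use definable choice, monotonicity, uniform finiteness, $C^1$ cell decomposition and the basic properties of dimension [13]. The structure is *polynomially bounded* if every definable function of one variable is eventually bounded by a polynomial. The semialgebraic sets are an example. Every o-minimal structure has an o-minimal expansion containing $\exp$ and the antiderivatives of its continuous functions of one variable [14].

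A *form* on a definable set $\Gamma$ is a finite sum $\sum c_n\,dz_n$ with definable $c_n,z_n:\Gamma\to\mathbb R$. Two forms are *equal* if, along every definable curve in $\Gamma$, they agree at all but finitely many times. No continuity is required, and equality can be checked separately on the pieces of a finite definable partition.

**Definition 2 (Tame Pair).** A pair $(f,D)$ is *tame* if $f$ and the graph $\{(x,g):g\in D(x)\}$ are definable and, on this graph,
$$\langle g,dx\rangle=df+\sum_n c_n\,dz_n$$
for some bounded definable functions $c_n,z_n$.

For a definable $C^1$ function and its gradient, this is the chain rule, with an empty sum. The same holds for the Clarke subdifferential of a locally Lipschitz definable function [4, Theorem 5.8], and for backpropagation through locally Lipschitz definable operations [5]. Those results give the chain rule at almost every time, and a definable null set of times is finite. We use the extra sum in §5.1.

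**Definition 3 (Polynomial Growth).** A pair has *polynomial growth* if there is $M\ge1$ such that $f(x)\le R^M$ and $|g|\le R^M$ whenever $R\ge2$, $|x|\le R$ and $g\in D(x)$.

## 3 The Growth Inequality

Write $\mathbb B_R$ for the closed ball of radius $R$ about the origin. For a run ending at $x_K$, let
$$Q(\delta)=\sum_{-1\le k<K,\ |v_k|>\delta}|v_k|^2 .$$

**Theorem 1.** *Let $(f_i,D_i)$, $1\le i\le N$, be tame pairs, $\beta\in[0,1)$ and $\epsilon\in(0,1)$. In each case below there is $R_0$ with the following property. If $R\ge R_0$, then every run $x_{-1},\dots,x_K$ in $\mathbb B_R$ with $f_{i_k}(x_k)\ge F$ for $0\le k<K$ satisfies*
$$E_K\le E_0+(1+\beta)\,Q(\delta)+\epsilon R^2 .\tag{2}$$

- **(P)** *The structure is polynomially bounded, and $F,\delta>0$ are suitable constants.*
- **(G)** *The structure is arbitrary, the pairs have polynomial growth, $F=R^{\epsilon}$ and $\delta=R^{-\epsilon}$.*

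*The constants depend only on the pairs, $\beta$ and $\epsilon$.*

To see the idea, take $\beta=0$ and move a single step along a definable curve on which $f\to\infty$ and $|v|\to0$. Both limits are eventually monotone, so the exact chain rule gives
$$\langle v,\dot x+\tfrac12\dot v\rangle=-\lambda\dot f+\tfrac14\tfrac{d}{dt}|v|^2<0 .$$
The step therefore points against the motion of its own midpoint. We would like to argue in this way for a whole run, but runs of unbounded length do not form a definable family. The main task is to compress them into one.

### 3.1 Links and Certificates

We may take $\epsilon$ rational. Fix a large $R_1$. All objects below carry a parameter $r=(R,H)$ with $R\ge R_1$.

- In case (P), we require $H\ge1$ and $R^{\epsilon/2}\ge4H$. We put $F=H$, $\delta=H^{-1/2}$ and $\Lambda=1$.
- In case (G), we add $\exp$ to the structure. We put $H=\log R$ and $\Lambda=\log\log H$.

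The notation $A\lesssim B$ means $A\le C\Lambda^CB$. The constant may depend on the sets under discussion, but never on $r$ or on the length of a sequence. An *error of size $w$* is a form $\sum c_n\,dz_n$ with $|c_n|\lesssim w$ and $|z_n|\lesssim1$.

For vectors $e,u$ and a scalar $\varrho>0$,
$$\langle e,du\rangle=\langle e,u\rangle\frac{d\varrho}{\varrho}+\varrho\,\langle e,d(u/\varrho)\rangle .\tag{3}$$
If $|u|\lesssim\varrho$, the last term is an error of size $\varrho|e|$. Taking $\varrho=\sqrt w$ shows that
$$\langle e,de'\rangle-\langle e',de\rangle\ \text{ is an error of size $w$ whenever }\ |e|^2+|e'|^2\lesssim w .\tag{4}$$

A *vertex* is a pair $(a,s)\in\mathbb R^p\times\mathbb R$, with *position* $a$ and *label* $s$. A *link* consists of a parameter $r$, an initial vertex $(a,s)$, a final vertex $(b,s')$, a vector $\kappa\in\mathbb R^2$ and a *weight* $w>0$. Put $e=b-a$, $m=(a+b)/2$ and
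$$\Omega=\langle e,dm\rangle+\tfrac14\,d(s'-s)-\langle\kappa,dr\rangle .$$
Two links with the same $r$ can be *composed* if the first ends at the vertex where the second begins. Their values of $\kappa$ and $w$ are added. We write $\mathcal L\mathcal M$ for the composites of a link of $\mathcal L$ with a link of $\mathcal M$, and $\mathcal L^+$ for all finite composites of links of $\mathcal L$.

**Definition 4 (Certified).** A set $\mathcal L$ of links is *certified* if it lies in the image of a definable map from a definable set $\Gamma$ on which
$$|e|^2+|s|+|s'|\lesssim w,\tag{5}$$
$$\Omega=-\sum_n w_n\frac{dy_n}{y_n}+\text{an error of size }w .\tag{6}$$
Here the finitely many definable functions $w_n,y_n$ satisfy $w_n\ge0$, $\sum w_n=w$ and $y_n\ge H$. In case (G) we require $y_n=H$.

The set $\mathcal L$ itself need not be definable. The compression statement is the following.

**Proposition 2.** *Let $\mathcal L$ be certified, with positions in $\mathbb B_{R^2}$. In case (G), suppose also that its weights are at least $R^{-2M}$. Then $\mathcal L^+$ is certified.*

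We prove it in §3.4, after four lemmas.

### 3.2 Operations That Preserve Certificates

Let $Z=(Z_r)$ be a definable family of nonempty closed sets. Write $d_Z(x)=\operatorname{dist}(x,Z_r)$, and choose a nearest point $\pi x\in Z_r$ definably. There is a definable $\psi(x)\in\mathbb R^2$, also depending on $r$, such that
$$\langle x-\pi x,\,d(\pi x)\rangle=\langle\psi(x),dr\rangle .$$
Indeed, decompose $\{(r,z):z\in Z_r\}$ into $C^1$ cells, with $r$ as the first coordinates. The vector $x-\pi x$ is normal to the fiber of the cell containing $(r,\pi x)$. On the tangent space of that cell, the functional $(\dot r,\dot z)\mapsto\langle x-\pi x,\dot z\rangle$ therefore depends only on $\dot r$.

The *projection* $\pi\ell$ of a link replaces each vertex $(x,s)$ by $(\pi x,\,s+d_Z(x)^2)$ and replaces $\kappa$ by $\kappa+\psi(a)-\psi(b)$. It keeps the weight and respects composition.

**Lemma 3.** *(i) If $\mathcal L$ and $\mathcal M$ are certified, so are their subsets, $\mathcal L\cup\mathcal M$ and $\mathcal L\mathcal M$.*

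*(ii) If $d_Z(a)^2+d_Z(b)^2\lesssim w$ on $\mathcal L$, then $\mathcal L$ is certified if and only if $\pi\mathcal L$ is.*

*Proof.* Subsets and unions are immediate. Write $[a,b]=\langle e,dm\rangle$. With $e'=b'-b$,
$$[a,b]+[b,b']-[a,b']=\tfrac12\big(\langle e',de\rangle-\langle e,de'\rangle\big).\tag{7}$$
By (4), the composable pairs of points of the two certificates form a certificate for $\mathcal L\mathcal M$.

For (ii), note that $[\pi x,x]=\langle\psi(x),dr\rangle+\frac14d(d_Z(x)^2)$. Apply (7) twice to the path $\pi a,a,b,\pi b$. The result is that $\Omega(\pi\ell)-\Omega(\ell)$ is an error of size $w$ wherever $|e|^2+d_Z(a)^2+d_Z(b)^2\lesssim w$. Under the assumed distance bound, (5) also transfers in both directions. In either direction, the new certificate consists of the pairs $(\ell,\gamma)$ in which $\ell$ satisfies the distance bound and $\gamma$ is a point of the given certificate over $\ell$ or $\pi\ell$, respectively. ∎

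The next lemma treats composites of unbounded length.

**Lemma 4.** *Let $\mathcal L$ be certified. Let $\mathcal M$ be a set of composites $\ell=\ell_1\cdots\ell_K$ of its links such that $\varrho\sum_k|e_k|\lesssim w$, where $\varrho$ is the diameter of the set of positions visited. Then $\mathcal M$ is certified.*

*Proof.* We replace the $K$ links by boundedly many, with nonnegative multiplicities. The changes of label must still cancel, so we first pair them.

Let $\Delta_k$ be the change of label along $\ell_k$. Add an index $0$ that takes the final label $s'$ back to the initial label $s$, so $\Delta_0=s-s'$. Let $\bar s_k$ be the larger absolute value of the two labels at index $k$. By (5), $\sum_{k\ge0}\bar s_k\lesssim w$.

An *atom* is a vector in $\mathbb R^{K+1}$ of one of two kinds.

- If $\Delta_k=0$, the $k$th unit vector is an atom of cost $0$.
- If $\Delta_k>0>\Delta_l$, the vector with entries $1/|\Delta_k|$ at $k$ and $1/|\Delta_l|$ at $l$, and zeros elsewhere, is an atom. Its cost is $1/z_{kl}$, where $z_{kl}=\big(\min(\bar s_k,\bar s_l)/\max(\bar s_k,\bar s_l)\big)^{1/2}$.

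The closed sequence of labels crosses almost every level $u$ equally often upward and downward. Match these crossings in order, and let $t_{kl}$ be the measure of the levels at which $k$ is matched with $l$. The vector of all ones is then the sum of the atoms of the first kind and of $t_{kl}$ times those of the second.

If $k$ and $l$ are matched at $u$, then $|u|\le\min(\bar s_k,\bar s_l)$. Hence the total cost satisfies
$$\sum_{k,l}\frac{t_{kl}}{z_{kl}}\le\sum_{k\ge0}\int_{-\bar s_k}^{\bar s_k}\sqrt{\bar s_k/|u|}\;du=4\sum_{k\ge0}\bar s_k\lesssim w .$$

By Carathéodory's theorem for cones, some nonnegative combination $\mu$ of at most $p+7$ atoms has the same total cost, has $\mu_0=1$, and satisfies
$$\begin{gathered}\sum\mu_ke_k=e,\qquad\sum\mu_k\kappa_k=\kappa,\qquad\sum\mu_kw(\ell_k)=w,\\ \sum\mu_k\langle e_k,m_k-m\rangle=0,\qquad\varrho\sum\mu_k|e_k|\lesssim w .\end{gathered}\tag{8}$$
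These sums are over $k\ge1$. The fourth relation holds for the vector of all ones because $\langle e_k,m_k\rangle=\frac12(|b_k|^2-|a_k|^2)$ telescopes. Also $|e|^2\le\varrho\sum|e_k|$, so $\ell$ satisfies (5).

Now consider all tuples consisting of a link $\ell$, a number $\varrho\ge0$, at most $p+7$ atoms with coefficients, and a point of the certificate of $\mathcal L$ for each selected link. Require a common $r$, the relations (5) and (8), $\mu_0=1$, $|m_k-m|\le\varrho$ and the cost bound. These tuples form a definable set whose image contains $\mathcal M$. On it,
$$\Omega(\ell)-\sum_{k\ge1}\mu_k\Omega(\ell_k)=-\sum_{k\ge1}\mu_k\langle e_k,d(m_k-m)\rangle-\frac14\sum_{k\ge0}\mu_k\,d\Delta_k .$$
The first sum on the right vanishes where $\varrho=0$. Elsewhere it is an error of size $w$, by (3) and (8).

Atoms of the first kind contribute nothing to the second sum. An atom of the second kind with coefficient $t$ contributes
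$$\frac{t\bar s_k}{|\Delta_k|}\,d\frac{\Delta_k}{\bar s_k}+\frac{t\bar s_l}{|\Delta_l|}\,d\frac{\Delta_l}{\bar s_l}\pm\frac{2t}{z_{kl}}\,dz_{kl}.$$
The three differentiated functions are bounded. The first two coefficients are at most $\mu_k\bar s_k\lesssim w$ and $\mu_l\bar s_l\lesssim w$, and the cost bound controls the third. This is again an error of size $w$. Summing (6) with multiplicities $\mu_k$ finishes the proof. ∎

### 3.3 Links on a Flat Set

**Lemma 5.** *Let $z_\xi(t)$ be a definable family of functions on subsets of $\mathbb R$. There is a definable family of nonempty finite sets $T_\xi$, outside of which*
$$|z_\xi'(t)|\le2\sup|z_\xi|\,/\operatorname{dist}(t,T_\xi).$$
*If the structure is polynomially bounded and $z_\xi>0$, we can also arrange that $|z_\xi'(t)|\le Cz_\xi(t)/\operatorname{dist}(t,T_\xi)$, with $C$ independent of $\xi$.*

*Proof.* Let $T_\xi$ contain the boundary of the domain and enough further points that $z_\xi'$ is monotone and of constant sign on each remaining interval. Then $|z_\xi'|\ge|z_\xi'(t)|$ on an interval of length $\operatorname{dist}(t,T_\xi)$ on one side of $t$. This proves the first bound.

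For the second, we use the preparation theorem [15, Theorem 2.1]. On each of finitely many definable pieces, it gives $z_\xi(t)=A(\xi)\,|t-t_0(\xi)|^{c}\,U_\xi(t)$, with $c$ constant and $\frac12<U_\xi<\frac32$. Add $t_0(\xi)$ and the endpoints of the pieces to $T_\xi$, and apply the first bound to $U_\xi$. ∎

A definable family $S_r\subset\mathbb B_{R^2}$ is *flat of dimension $j$* if, after one fixed orthogonal change of coordinates, each nonempty $S_r$ has the form
$$S_r=\{a(u)=(u,\varphi_r(u)):u\in U_r\}.$$
Here $U_r\subset\mathbb R^j$ is open, and $\varphi_r$ is $C^1$ with $\|D\varphi_r\|\le\frac12$. For $j\ge1$, a *wall* is a definable family of closed sets $Z_r$ of dimension less than $j$ with $\overline{S_r}\setminus S_r\subset Z_r\subset\overline{S_r}$. The frontier $\overline{S_r}\setminus S_r$ is a wall, and it is nonempty when $S_r$ is.

**Lemma 6.** *Let $\mathcal L$ be certified, with positions in a flat family of dimension $j\ge1$, and let $Z$ be a wall. In case (P), put $L'=1$. In case (G), suppose that $d_Z(a)^2\lesssim L^2w$ on $\mathcal L$ for a definable $L(r)\ge3$, and put $L'=\log L$. Then there is a wall $Z'\supset Z$ such that*
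$$|e|\,d_{Z'}(a)\lesssim L'w\quad\text{on }\mathcal L .$$

*Proof.* Links with $w>d_Z(a)^2$ satisfy the conclusion by (5). Restrict the certificate $\Gamma$ to the points whose positions lie in $S_r$, which have $w\le d_Z(a)^2$, and which in case (G) satisfy the assumed bound.

Fix $i\le j$. Consider any definable family of selections of points of $\Gamma$ with initial position $a(u)$. Let $u$ move parallel to the $i$th axis, with $r$ fixed. Put $J=|e|^2+s'-s$. Then (6) reads
$$\langle e,\partial_ia\rangle=-\frac w4\,\partial_i\frac Jw-\frac J4\,\frac{\partial_iw}{w}-\sum w_n\frac{\partial_iy_n}{y_n}+\sum c_n\,\partial_iz_n .$$
Apply the first part of Lemma 5 to $J/w$ and the $z_n$. In case (P), apply its second part to $w$ and the $y_n$. In case (G), the $y_n$ are constant. There we apply the first part to $\log(w/d_Z(a)^2)$, whose absolute value is $\lesssim L'$, and use that $d_Z(a(u))$ is locally $2$-Lipschitz. In both cases we obtain a finite set $T$ on each line, depending definably on the line, off which
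$$\frac{|\langle e,\partial_ia\rangle|}{w}\lesssim\frac{L'}{\operatorname{dist}(u,T)}+\frac1{d_Z(a)} .\tag{9}$$

Let $\sigma_i(r,u)$ be the supremum of the left side over all points of $\Gamma$ with parameter $r$ and initial position $a(u)$. Set it to $0$ if there are none.

The set $\{u:\sigma_i(r,u)=\infty\}$ has empty interior. Otherwise it contains a compact segment parallel to the $i$th axis, on which $d_Z(a)$ has a positive minimum. For each $h>0$, definably select points over this segment at which the left side of (9) exceeds $h$. The sets $T$ have bounded cardinality, so some point of the segment has distance from $T$ bounded below independently of $h$. This contradicts (9) for large $h$.

Where $0<\sigma_i<\infty$, definably select points attaining at least $\sigma_i/2$. Let $Y_r$ be the closure of the union of $\partial U_r$, the sets $\{\sigma_i=\infty\}$, and the resulting sets $T$ over all lines and all $i$. Then $\dim Y_r<j$. Let $Z'_r$ consist of $Z_r$ and the points of $\overline{S_r}$ lying over $Y_r$. This is a wall.

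Take a link with $a=a(u)$, and put $t=\operatorname{dist}(u,Y_r)$. Lifting a shortest segment from $u$ to $Y_r$ gives $d_{Z'}(a)\le2t$. If $|e|\ge t$, then $|e|\,d_{Z'}(a)\le2|e|^2\lesssim w$.

Otherwise write $e=(e_1,e_2)\in\mathbb R^j\times\mathbb R^{p-j}$. The segment from $u$ to $u+e_1$ lies in $U_r$, so $|e_2|\le|e_1|/2$. Hence
$$\tfrac12|e|\le|e_1+D\varphi_r(u)^{\top}e_2|\le w\sum_i\sigma_i\lesssim w\Big(\frac{L'}{t}+\frac1{d_Z(a)}\Big).$$
Multiplying by $d_{Z'}(a)\le\min(2t,d_Z(a))$ gives the claim. ∎

### 3.4 Proof of Proposition 2

Call a definable family $X_r\subset\mathbb B_{R^2}$ *good* if the proposition holds for every $\mathcal L$ with positions in $X$. We show that every family is good, by induction on the largest dimension $j$ of its fibers. The lower bound on weights is preserved by composition and projection.

*A finite union of good families $X^1,\dots,X^n$ is good.* Let $\mathcal L_i$ consist of the composites whose intermediate positions all lie in $X^1\cup\dots\cup X^i$. Thus $\mathcal L_0=\mathcal L$ and $\mathcal L_n=\mathcal L^+$. Let $\mathcal M$ consist of the links of $\mathcal L_{i-1}$ that begin and end in $X^i$. Cutting at the intermediate visits to $X^i$ gives
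$$\mathcal L_i\subset\mathcal L_{i-1}\ \cup\ \mathcal L_{i-1}\mathcal L_{i-1}\ \cup\ \mathcal L_{i-1}\mathcal M^+\mathcal L_{i-1}.$$
By Lemma 3 and induction on $i$, each $\mathcal L_i$ is certified.

*Reduction to flat families.* Decompose $X$ into $C^1$ cells, with $r$ as the first coordinates. Split those with $j$-dimensional fibers so that, on each piece, the tangent spaces of the fibers stay close to one subspace. Rotate that subspace to $\mathbb R^j\times\{0\}$ and decompose again. The new cells with $j$-dimensional fibers are flat, and the others are good by induction.

It remains to treat a flat family. If $j=0$, every $e$ vanishes and Lemma 4 applies. Suppose $j\ge1$.

*Passing to longer links.* Apply Lemma 6 to obtain $Z'$ and $L'$. Call a composite starting at $a$ *local* if all its positions lie within $d_{Z'}(a)/(2L')$ of $a$. Each of its positions $a_k$ then satisfies $\varrho\le2d_{Z'}(a_k)/L'$. Therefore $\varrho\sum|e_k|\lesssim w$, and the local composites are certified by Lemma 4.

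A *block* is a local composite, possibly empty, followed by one link that leaves this ball. The set $\mathcal B$ of blocks is certified by Lemma 3. A block satisfies (5) and $|e|>d_{Z'}(a)/(2L')$, so
$$d_{Z'}(a)^2+d_{Z'}(b)^2\lesssim L'^2w .\tag{10}$$
Every composite is a sequence of blocks followed by a local composite, where either part may be empty. It thus suffices to certify $\mathcal B^+$.

In case (P), we do this once, starting with the frontier as the wall. In case (G), the lower bound on weights lets us start with the frontier and $L=R^{M+2}$. By (10), we can repeat the construction with $(\mathcal B,Z',L')$ in place of $(\mathcal L,Z,L)$. After three rounds, $L'=\log\log\log R^{M+2}\lesssim1$.

*Lowering the dimension.* In both cases we now have $d_{Z'}(a)^2+d_{Z'}(b)^2\lesssim w$ on $\mathcal B$, and hence on $\mathcal B^+$. Project onto $Z'$. By Lemma 3, $\pi\mathcal B$ is certified. Since $Z'$ has dimension less than $j$, so is $(\pi\mathcal B)^+$, which contains $\pi(\mathcal B^+)$. A second use of Lemma 3 certifies $\mathcal B^+$. ∎

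### 3.5 Proof of Theorem 1

*Single steps are certified.* Put $\tau=\beta/(1-\beta)$ and $q_k=|v_k|^2$. To time $k$ attach the vertex
$$(a_k,s_k)=\big(x_k+\tau v_{k-1},\ -\tau(1+\tau)q_{k-1}\big).$$
Then $|a_k|^2+s_k=(1+\tau)E_k$ and $|a_k|\le(1+2\tau)R\le R^2$.

The data of one step satisfying the hypotheses form a definable set. With $u=(1+\tau)v_k$ and $u'=\tau v_{k-1}$, we have $e=u-u'=-(1+\tau)\lambda_kg_k$ and $m=x_k+\frac12(u+u')$. Expanding gives
$$\begin{aligned}\langle e,dm\rangle+\tfrac14d(s_{k+1}-s_k)={}&(1+\tau)\Big(-\lambda_k\langle g_k,dx_k\rangle+\tfrac14dq_k+\tfrac\beta4dq_{k-1}\Big)\\&+\tfrac12\big(\langle u,du'\rangle-\langle u',du\rangle\big).\end{aligned}\tag{11}$$
Omit terms with $q=0$, and put $\nu=2+\epsilon/2$. Each term in the following table equals $\langle\chi,dr\rangle-\omega\,dy/y$, up to an error of size $\omega$. The first row uses Definition 2.

| Term | $\chi$ | $\omega$ | $y$ |
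|---|---|---|---|
| $-\lambda\langle g,dx\rangle$ | $0$ | $\lambda f$ | $f$ |
| $\frac14dq$, with $q\le\delta^2$ | $0$ | $q/4$ | $1/q$ |
| $\frac14dq$, with $q>\delta^2$ | $(\nu q/(4R),\,0)$ | $q/4$ | $R^\nu/q$ |

In case (P), every $y$ is at least $H$, since $q\le4R^2$.

In case (G) we make two changes.

- If $q<R^{-4M}$, then $\frac14dq=q^{3/4}\,d(q^{1/4})$ is itself an error of size $q^{3/4}$. We take $\omega=q^{3/4}$, $y=H$ and $\chi=(0,\omega/H)$.
- In every other instance, $R^{\epsilon/4}\le y\le R^{5M}$. Thus $\log(\log y/H)$ is bounded, and
$$\frac{dy}{y}=\log y\,\Big(\frac{dH}{H}+d\log\frac{\log y}{H}\Big).$$
We replace $(\omega,y)$ by $(\omega\log y,H)$.

Define $\kappa$ and $w$ by adding the $\chi$ and $\omega$ with the coefficients $(1+\tau)(1,1,\beta)$ from (11). Then $w\ge(1+\tau)\lambda_kF$ and $q_k+\beta q_{k-1}\le4w$. Steps with $w=0$ do not change the vertex and are discarded. The others satisfy (5), and they satisfy (6) by (4) and (11).

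*Whole runs are certified.* In case (P), this is Proposition 2. In case (G), each step has $|e|\le R^Mw$. A composite of weight less than $R^{-2M}$ therefore has $\varrho\sum|e_k|\le R^{2M}w^2\le w$, so these composites are certified by Lemma 4. Cut a run each time the accumulated weight reaches $R^{-2M}$. Lemma 3 certifies the complete pieces, Proposition 2 certifies their composites, and Lemma 3 attaches the remainder.

*The contradiction.* If the theorem fails, there are runs violating (2) with $H$ arbitrarily large. For such a run, $(1+\beta)Q(\delta)\le E_K-E_0\le2R^2$. Its link has $R\kappa_1\le\frac\nu4(1+\tau)(1+\beta)Q(\delta)$, and so
$$G:=\tfrac12\big(|b|^2+s'-|a|^2-s\big)-R\kappa_1\ge\tfrac\epsilon4R^2 .$$
It also has $|a|+|b|\le CR$ and $|s|+|s'|\le CR^2$.

In case (P), $\kappa_2=0$. In case (G), we use three bounds:
$$|v|^{3/2}\le R^{-M}|v|\ \text{ for }|v|<R^{-2M},\qquad\sum|v_k|\le(1+\tau)\Big(2R+R^M\sum\lambda_k\Big),\qquad\sum\lambda_k\le R^{-\epsilon}w .$$
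Together they give $H\kappa_2\le C(1+R^{-\epsilon}w)$.

These conditions on the link cut out a definable subset of the certificate on which $H$ is unbounded. Definable choice gives a curve in it, parametrized by $H\to\infty$. Along this curve $R\to\infty$.

Ratios of definable derivatives have limits in $[-\infty,\infty]$. So by l'Hôpital's rule, if $\Phi\to\infty$ has a definable derivative and $z=o(\Phi)$ is definable, then $\dot z=o(\dot\Phi)$. Use (3) with $\varrho=R$, and apply this rule with $\Phi=\log R$. Along the curve,
$$\Omega=G\frac{\dot R}{R}+R\Big\langle e,\frac{d}{dH}\frac mR\Big\rangle+\frac{R^2}{4}\frac{d}{dH}\frac{s'-s}{R^2}-\kappa_2\ \ge\ \Big(\frac\epsilon4-o(1)\Big)R\dot R-\kappa_2 .\tag{12}$$

In case (P), (12) is eventually positive. However, every $y_n$ tends to infinity, so each bounded definable $z$ has $\dot z=o(\dot y_n/y_n)$ for every $n$. Thus (6) gives $\Omega=-(1+o(1))\sum w_n\dot y_n/y_n<0$, a contradiction.

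In case (G), $\dot R=R$, so (12) gives $\Omega\ge\epsilon R^2/8-o(w/H)$. Every power of $\Lambda$ is $o(\sqrt{\log H})$. Taking $\Phi=\sqrt{\log H}$ shows that an error of size $w$ is $o(w/H)$. Thus (6) gives $\Omega=-(1+o(1))w/H$, again a contradiction. ∎

## 4 Stability

The first consequence needs neither coercivity nor a growth condition.

**Corollary 7.** *For tame pairs in a polynomially bounded structure and a given $\beta$, there are $F,\delta>0$ with the following property. An infinite run with $|v_k|\le\delta$ for all large $k$ is bounded or has $f_{i_k}(x_k)<F$ infinitely often. In particular, if the $f_i$ are locally bounded, then $f_{i_k}(x_k)$ cannot tend to infinity.*

*Proof.* Use Theorem 1(P) with $\epsilon=(1-\beta)/2$. If both alternatives fail, discard an initial segment so that all steps are at most $\delta$ and all values are at least $F$. There are $K$ with $R=|x_K|=\max_{k\le K}|x_k|$ arbitrarily large. For them, (2) gives $(1-\beta)R^2\le E_0+\frac12(1-\beta)R^2$, which is false for large $R$. ∎

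With coercivity, the whole run is bounded.

**Theorem 8.** *Let the pairs be tame, in any o-minimal structure, and have polynomial growth. Suppose that for some $\eta>0$, every $f_i(x)\ge|x|^\eta$ when $|x|$ is large. Put $\theta=\sqrt{(1-\beta)/8}$. There is $B_0\ge2$ such that the following hold for every run with $x_{-1}=x_0$, whatever the order $i_k$.*

1. **Small step sizes.** *If $B\ge\max(B_0,|x_0|/\theta)$ and $\lambda_k\le(1-\beta)B^{-M-1}$ for all $k$, then $|x_k|\le B$ for all $k$.*
2. **Untuned clipping.** *Suppose $\lambda_k|g_k|\le\gamma_k$, where $\sum\gamma_k^n<\infty$ for some $n\ge2$. Then $|x_k|$ is bounded by a constant depending only on the pairs, $\beta$, $(\gamma_k)$ and $|x_0|$.*
3. **One clipping radius for all initial points.** *If the structure is polynomially bounded, there is $\gamma>0$, independent of $x_0$, such that $\sup_k\lambda_k|g_k|\le\gamma$ implies $\sup_k|x_k|\le\max(B_0,|x_0|/\theta)$.*

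*Proof.* Take $\epsilon<\min(\eta,\theta^2)$ in either case of Theorem 1. We claim that if $R=|x_K|=\max_{k\le K}|x_k|$ is at least $|x_0|/\theta$ and exceeds a suitable constant, then
$$Q(\delta)\ge\theta^2R^2 .\tag{13}$$
Suppose not. Let $J<K$ be the last index with $|x_J|\le\theta R$. Then $|v_J|\le\theta R$, so $E_{J+1}\le4\theta^2R^2$. All objective values at $x_{J+1},\dots,x_K$ are at least $(\theta R)^\eta\ge F$. Theorem 1, applied to $x_J,\dots,x_K$, gives
$$8\theta^2R^2\le E_K\le(4+2+1)\,\theta^2R^2 .$$
This is impossible, so (13) holds.

For part 1, use case (G), and let $K$ be the first index with $R=|x_K|>B$. The preceding steps have length at most $1/B$, and $R\le B^2$. Hence $Q(R^{-\epsilon})=0$, contradicting (13).

For part 2, use case (G) and require also $\epsilon\le1/n$. Young's convolution inequality gives $\sum|v_k|^n\le C:=(1-\beta)^{-n}\sum\gamma_k^n$. Hence $Q(R^{-\epsilon})\le CR^{\epsilon(n-2)}\le CR$, and (13) bounds $R$.

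For part 3, use case (P) and take $\gamma=(1-\beta)\delta$. Then $Q(\delta)=0$. ∎

Theorem 8 verifies the boundedness hypothesis of existing convergence theorems. For example, let the $f_i$ be $C^1$ with $D_i=\{\nabla f_i\}$, take $\beta=0$, and sample $i_k$ independently and uniformly. Let $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Corollary 5.9 of [4] states that, *if* SGD with these step sizes is almost surely bounded, then almost surely its limit points are critical for $f=\frac1N\sum f_i$ and $f(x_k)$ converges.

Part 1 removes that hypothesis when $\sup\alpha_k$ is small. For arbitrary $x_0$ and $(\alpha_k)$, part 2 removes it if we use $\lambda_k=\min(\alpha_k,\sqrt{\alpha_k}/|g_k|)$. Indeed, the bound on the iterates is deterministic, so this clipping becomes inactive after a deterministic time.

Three examples show the role of the hypotheses.

**Smoothness cannot replace tameness.** Let $f_i(x)=\sqrt{1+x^2}+4\sin(x+2\pi i/3)$ for $i=1,2,3$. These functions grow linearly and have globally Lipschitz derivatives. At every point, one of the derivatives is at most $-1$. So for every constant step size, some order sends $x_k$ to infinity. Thus even the strongest condition in the ordering of [1] does not imply Theorem 8.

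**The family must be finite.** Let $f_z(x)=x^2+x^4(xz-1)^2$ for $z\in[0,1]$. At $x\ge4$, the choice $z=5/(6x)$ gives $f_z'(x)=2x-x^3/6<-1$. Again some order diverges for every constant step size.

**Bounded steps are not enough.** Consider the coercive polynomial
$$f(x,y)=x^2+y^2+x^4P^2,\qquad P=x^2(y^2-1)+1 .$$
For $x\ge3$, the curve $P=\frac14$ has two branches, $y=\pm\sqrt{1-3/(4x^2)}$. On them,
$$-\nabla f=\big(x^3/2-2x,\ -(2+x^6)y\big).$$
The ray in this direction meets the opposite branch within distance $3$. It increases $x$ by an amount that is bounded below on bounded sets. Repeating this step gives a run with $|v_k|\le3$ and $f\to\infty$, so $\delta$ and $\gamma$ cannot be arbitrary.

This polynomial is also not dissipative. Along $P=-1$, we have $\langle(x,y),\nabla f\rangle\sim-4x^6$.

## 5 Applicability to Deep Neural Networks

Fix a finite data set. Each $f_i$ is the average loss over a minibatch plus $\mu|x|^2$, where $x$ collects all weights and biases. Gradients are computed by backpropagation.

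### 5.1 Linear and ReLU Networks

For linear and ReLU networks, the logits $o(x)\in\mathbb R^n$ of an example are semialgebraic. So is their backpropagated Jacobian, whose rows $J_j$ satisfy $do_j=\langle J_j,dx\rangle$. The cross-entropy loss $\log\sum_je^{o_j}-o_y$ is not definable in any polynomially bounded structure. Nevertheless, case (P) applies.

**Proposition 9.** *For such a network and any $\mu\ge0$, there are semialgebraic tame pairs $(\tilde f_i,D_i)$ of polynomial growth such that $|f_i-\tilde f_i|\le\log n$ and $D_i(x)$ contains the backpropagated gradient of $f_i$.*

*Proof.* The required properties are preserved by averaging and by adding $\mu|x|^2$, so consider one example with label $y$. Put $\tilde f=\max_lo_l-o_y$, which is within $\log n$ of the loss, and put $t_j=\max_lo_l-o_j\ge0$.

Let $D(x)$ consist of all vectors $g=\sum_j\sigma_jJ_j-J_y$, where $\sigma$ is a probability vector with $\sigma_j(1+t_j)^2\le2$. The softmax vector qualifies, since its entries are at most $e^{-t_j}$. Choosing $\sigma$ definably from $(x,g)$, we obtain
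$$\langle g,dx\rangle=d\tilde f-\sum_j\sigma_j\,dt_j=d\tilde f+\sum_j\sigma_j(1+t_j)^2\,d\frac1{1+t_j}.$$
This is Definition 2. The logits and their Jacobian have polynomial growth, so the pair does too. ∎

Binary cross-entropy is the case $n=2$ with one logit equal to zero. Corollary 7 therefore covers the unregularized deep linear objectives of [1], at every depth and width and on every finite data set. No run with sufficiently short steps sends their loss to infinity. When $\mu>0$, all three parts of Theorem 8 apply.

### 5.2 General Networks

Now let the network and its nonnegative loss be any finite composition of locally Lipschitz operations, definable in one o-minimal structure, whose values and derivatives grow at most polynomially. At points of nondifferentiability, backpropagation uses a definable selection of the Clarke Jacobian.

By [14], one structure contains sums, products, maxima, tanh, sigmoid, softplus, GELU, softmax, log-sum-exp, and normalization with a positive stabilizing constant. The class therefore includes convolutional, recurrent, residual and attention networks, with squared or cross-entropy loss.

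**Proposition 10.** *For every such network and every $\mu>0$, parts 1 and 2 of Theorem 8 hold.*

*Proof.* Each minibatch objective and its backpropagated gradient form a tame pair, by the chain rule of [5]. Polynomial growth of values and derivatives is preserved by composition. Finally, $f_i(x)\ge\mu|x|^2$, and there are finitely many minibatches. ∎

## 6 Conclusion

The failure of the smoothness conditions studied in [1] does not make gradient methods unstable on networks. With weight decay, tameness keeps SGD bounded for every sampling order, with or without momentum, under small step sizes or untuned diminishing clipping. For linear and ReLU classifiers, it excludes divergence of the loss to infinity under short steps, even without regularization.

The constants $R_0$, $F$, $\delta$ and $B_0$ come from an argument by contradiction, and we have not estimated them. The results do not cover time-varying coordinatewise preconditioners such as Adam's. We also do not know whether the constant thresholds of case (P) exist in every o-minimal structure.

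## References

1. V. Patel and C. Varner. Recent advances in non-convex smoothness conditions and applicability to deep linear neural networks. arXiv preprint, 2024.
2. V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. *SIAM J. Math. Data Sci.*, 2024.
3. C. Varner and V. Patel. The challenges of optimization for data science. arXiv:2404.09810.
4. D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
5. J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.
6. X. Wang and M. Johansson. On uniform boundedness properties of SGD and its momentum variants. arXiv:2201.10245.
7. C. Josz and L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899.
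8. N. Xiao, X. Hu and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053.
9. S. Mu and D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479.
10. T. Flynn, A. Kagawa, F. Yousefian, Y. Park, X. Luo and K. Kim. A Riemannian perspective on generalized smoothness. arXiv:2612.32384.
11. L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
12. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
13. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
14. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
15. L. van den Dries and P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quad. Mat. 11, 2002.
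16. N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.
17. K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524, 1992.
18. R. McNaughton and H. Yamada. Regular expressions and state graphs for automata. *IRE Trans. Electronic Computers* EC-9, 1960.
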